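# Unit-wise Natural Gradient Learning Recovers a Random Deep Residual Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amari, Karakida and Oizumi derived a cheap unit-wise natural gradient for random networks and proposed to train residual networks with it, keeping the output matrix of each block fixed and random. Their argument describes the network before learning and leaves open whether the method learns. We prove that it does, when the weights of each unit are kept normalized. The student has the same architecture as a random teacher, of width $n$ and any fixed depth. It starts from zero weights and trains all layers together by back-propagation, on batches of $n^{1+\delta}$ Gaussian examples. For odd polynomial activations, all weight matrices converge geometrically to those of the teacher in operator norm, down to the noise level. For smooth odd activations such as tanh, any prescribed mean square accuracy is reached in a number of steps independent of $n$. The main hypothesis is that the mean slope of the activation times the strength of the residual branch is below a constant independent of $n$. When the mean slope is small enough, the blocks may be arbitrarily strong. The proof shows that a mean field description remains valid throughout learning, and solves its dynamics.

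## 1 Introduction

The natural gradient is the direction of steepest descent in the Fisher metric (Amari, 1998). In a large network the metric has to be approximated, and the cheapest approximations treat each unit separately (Kurita, 1994; Ollivier, 2015). Amari, Karakida and Oizumi (2018) obtained such an approximation in closed form and recommended it for residual networks with fixed random output matrices. They noted two gaps. Small off-diagonal entries of the Fisher matrix need not be negligible, and trained weights are no longer random. The underlying question is whether the method finds the right network.

Convergence results for the natural gradient concern a few hidden units (Rattray, Saad & Amari, 1998), linear networks (Bernacchia, Lengyel & Hennequin, 2018), or the kernel regime, where a fixed sample is fitted by weights that hardly move (Zhang, Martens & Grosse, 2019; Karakida & Osawa, 2020). For ordinary gradient methods, recovery of a teacher is known in various models with one hidden layer (Li & Yuan, 2017; Zhong et al., 2017). Among results for deep nonlinear models, Allen-Zhu and Li (2020) learn quadratic networks whose higher layers contribute progressively less, using an overparameterized student and polynomially many examples. Daniely (2026) learns hierarchies of labels by training one layer at a time.

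We prove that unit-wise natural gradient learning recovers all the weights of a nonlinear teacher of any fixed depth. There is no overparameterization, layer-wise schedule or separate initialization procedure. With a polynomial activation and no noise, $O(\log(1/\epsilon))$ steps and $O(n^{1+\delta}\log(1/\epsilon))$ examples give every unit to accuracy $\epsilon$. The sample size is nearly optimal, since there are of order $n^2$ parameters and an example supplies $n$ numbers. We know of no earlier guarantee of this kind for joint gradient training at arbitrary depth.

The inputs are Gaussian, all $n$ outputs are observed, and the teacher belongs to the student's model, so the two share the fixed output matrices. The theorem covers two regimes. In the first, the residual branches have any given strength and the activation has a small mean slope, as in the transformed units of Raiko, Valpola and LeCun (2012). In the second, the mean slope need not be small, as for plain tanh, and the strength is a small constant.

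The proof compares the loss with a mean field loss. The latter comes from the Gaussian-equivalent linearization used for deep random features (Schröder et al., 2024), applied to student and teacher together. We show that its natural gradient dynamics converge because they preserve a cone of positive definite overlaps. We then bound the error of the approximation along the trajectory. For polynomial activations we do so in operator norm, for both the gradient and the Hessian.

## 2 Deep residual networks

We take the residual network of Amari, Karakida and Oizumi with decay factor one and no biases. The input is $x^0=x\sim N(0,I_n)$, and for $l=1,\dots,L$,

$$u^l=W^lx^{l-1},\qquad x^l=x^{l-1}+\sigma V^l\varphi(u^l).\tag{1}$$

The $n\times n$ matrices $V^l$ have independent $N(0,1/n)$ entries and are not trained. A *unit* $(l,j)$ consists of the row $w^l_j$ of $W^l$ and the column $v^l_j$ of $V^l$.

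The activation is odd and nonlinear. With $\xi\sim N(0,1)$, write

$$\varphi(u)=\psi(u)+\mu u,\qquad \mathrm E\,\psi'(\xi)=0,$$

so that $\mu$ is the mean slope. We assume one of the following.

- **(P)** $\psi$ is a polynomial.
- **(S)** $\psi$ is smooth and each of $\psi',\psi'',\dots$ is bounded.

For standard Gaussians $\xi,\xi'$ with correlation $\rho$, the Hermite expansion gives

$$\kappa(\rho)=\mathrm E\,\psi(\xi)\psi(\xi')=\sum_{p=3,5,\dots}c_p^2\rho^p .$$

Both $\kappa$ and $\kappa'$ are positive and increasing on $(0,1]$. Put

$$S_l=V^lV^{lT},\qquad \Sigma_l=I+\sigma^2\kappa(1)\sum_{k<l}S_k,\qquad Z^l=W^l\Sigma_l^{1/2}.$$

We shall see that $\Sigma_l$ is the mean field covariance of $x^{l-1}$ when $\mu\sigma=0$. Stack the $Z^l$ into an $Ln\times n$ matrix $Z$. The parameter space $\mathcal M$ consists of those $Z$ whose rows $z^l_j$ are unit vectors. The map $\mathrm{Nor}$ divides each row of a matrix by its length.

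The teacher $Z_*$ is uniform on $\mathcal M$. Thus $Z_*=\mathrm{Nor}(G)$, where $G$ has independent $N(0,1/n)$ entries and is independent of $V=(V^1,\dots,V^L)$. Stars mark the teacher's quantities. An example is a pair $(x,y)$ with $y=x^L_*+\varsigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ is independent noise and $0\le\varsigma\le1$. The excess loss is

$$\mathcal L(Z)=\frac1{2\sigma^2}\,\mathrm E_x\big|x^L-x^L_*\big|^2 .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\tau(A)=\mathrm{tr}A/n$. Linear maps on matrices carry the norm induced by $\|\cdot\|$. "W.h.p." means with probability tending to one as $n\to\infty$. The symbol $o(1)$ denotes a term tending to zero in probability, in operator norm if it is a matrix. Constants $c,C$ never depend on $n$. We always work on the event, which holds w.h.p., that $\|V^l\|,\|G^l\|\le3$ and that the columns of $V$ and rows of $G$ have squared lengths in $[1/2,2]$. These lengths are uniformly $1+o(1)$, so $Z_*=G+o(1)$.

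The law of $\omega=(V,G)$ has two symmetries. We may permute the units of a layer, and we may reverse the sign of one unit's column of $V$ together with its row of $G$. Call a point $Z(\omega)$ *regular* if its rows transform like those of $G$, and if it is bounded and Lipschitz in $\omega$ on a symmetric event that holds w.h.p. The bounds are in operator norm and independent of $n$. Both $0$ and $Z_*$ are regular. Regularity takes the place of independence of the weights during learning.

**Self-averaging Lemma.** *Let $A(\omega)$ be a matrix of size $O(n)$ that is $\Lambda$-Lipschitz in operator norm on an event $\Omega$ of probability at least $1/2$. Consider measure-preserving maps that preserve $\Omega$. On $\Omega$, except with probability $e^{-c\log^2n}$:*

*(a) an entry whose sign is reversed by such a map is $O(\Lambda\log n/\sqrt n)$;*

*(b) two entries exchanged by such a map differ by $O(\Lambda\log n/\sqrt n)$.*

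*Also, (c) if $A,A',B$ have bounded norms and are independent of $G^k,G^l$, then uniformly in $j$,*

$$(AG^kB)_{jj}=o(1),\qquad (AG^kBG^{lT}A')_{jj}=\delta_{kl}\,\tau(B)(AA')_{jj}+o(1),$$

*and the same holds with $G^k,G^l$ transposed.*

*Proof.* An entry extends from $\Omega$ to a function that is $\Lambda$-Lipschitz in Frobenius norm. By Gaussian concentration, it lies within $\Lambda\log n/\sqrt n$ of a constant, except with probability $2e^{-\log^2n/2}$. Its medians conditional on $\Omega$ are then as close to that constant. Symmetry and a union bound give (a) and (b). Part (c) follows from the Gaussian tail bound and the Hanson–Wright inequality. ∎

## 3 Unit-wise natural gradient learning

Suppose that a unit has input $N(0,\Sigma)$ and that $w^T\Sigma w=1$. After a change of coordinates, the formula of Amari, Karakida and Oizumi for its Fisher matrix reads

$$A_{00}\Sigma+(A_{nn}-A_{00})\Sigma ww^T\Sigma,\qquad A_{00}=\mathrm E\varphi'(\xi)^2,\quad A_{nn}=\mathrm E\xi^2\varphi'(\xi)^2 .$$

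The second term vanishes on the tangent space of the ellipsoid $w^T\Sigma w=1$. Absorbing $A_{00}$ in the learning rate $\eta$ gives the following algorithm.

1. Set all $W^l=0$.
2. Draw $N$ new examples. Compute by back-propagation the gradient $g$ of the average of $|x^L-y|^2/2\sigma^2$ with respect to each row $w=w^l_j$.
3. Replace every row simultaneously by $w-\eta\{\Sigma_l^{-1}g-(w\cdot g)w\}$, rescale it so that $w^T\Sigma_lw=1$, and return to step 2.

For $N\ge n$, a step costs $O(NLn^2)$ operations, as does a step of ordinary gradient descent. Let $\hat\nabla_t$ be the batch gradient with respect to $Z$, and let $\mathrm{Diag}$ keep the diagonal of a matrix. The algorithm is

$$Z_0=0,\qquad Z_{t+1}=\mathrm{Nor}\big(Z_t-\eta\,\Pi_{Z_t}\hat\nabla_t\big),\qquad \Pi_ZA=A-\mathrm{Diag}(AZ^T)Z .\tag{2}$$

When $Z_t\in\mathcal M$, the rows being normalized have length at least one.

**Theorem 1.** *Fix $L\ge2$, $\psi$ and $R>0$. There are $\eta,c_0>0$ with the following property. Fix $\mu,\sigma$ such that*

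$$|\mu|\le R,\qquad 0<\sigma\le R,\qquad |\mu|\sigma\le c_0,\qquad \mu\varphi'(0)>0,\tag{3}$$

*and let $N\ge n^{1+\delta}$ for a fixed $\delta>0$. There are $C$ and $q<1$ such that:*

*(a) Under (P), w.h.p., for all $1\le t\le n$,*

$$\|Z_t-Z_*\|\le Cq^t+\varsigma\,n^{o(1)}\sqrt{n/N}.$$

*(b) Under (S), for each fixed $t\ge1$, w.h.p.,*

$$\tfrac1n\|Z_t-Z_*\|_F^2+\tfrac1n\mathcal L(Z_t)\le Cq^{2t}.$$

**Remark:** Part (a) bounds the error of every unit, since a row is no longer than the operator norm. For $\varphi=\tanh$, condition (3) holds when $\sigma$ is a small constant. For $\varphi(u)=\tanh u-\lambda u$, it holds for any given $\sigma$ when $\lambda$ is slightly below $\mathrm E\tanh'(\xi)$. The second regime is far from a shallow network. The direct input term $w\cdot x$ of a teacher unit has variance about $\tau(\Sigma_l^{-1})$, out of a total of about one. For $l\ge2$ this tends to zero as $\sigma$ grows, so the unit is driven mainly by the nonlinear outputs of earlier layers.

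The proof occupies Sections 4–7.

## 4 Mean field loss

To treat student and teacher together, put $X^l=(x_*^l,\ (x^l-x_*^l)/\sigma)$ and $U^l=(u^l,u^l_*)$. Then $X^0=(x,0)$ and

$$U^l=\mathbf W^lX^{l-1},\quad X^l=X^{l-1}+\mathbf V^l\varphi(U^l),\quad 
\mathbf W^l=\begin{pmatrix}W^l&\sigma W^l\\ W^l_*&0\end{pmatrix},\quad 
\mathbf V^l=\begin{pmatrix}0&\sigma V^l\\ V^l&-V^l\end{pmatrix}.\tag{4}$$

This also makes sense at $\sigma=0$. Each unit owns two coordinates of $U^l$. The loss is half the trace of the lower right block of $K_L$, where $K_l=\mathrm E\,X^lX^{lT}$.

Given $K\succeq0$, let $Q=\mathbf W^lK\mathbf W^{lT}$ and $(\xi_a)\sim N(0,Q)$. Let $D$ be diagonal with $D_a=\mathrm E\varphi'(\xi_a)$. If $a$ and $b$ belong to the same unit, put

$$\Xi_{ab}=\mathrm E\,\varphi(\xi_a)\varphi(\xi_b)-D_aQ_{ab}D_b,$$

and otherwise put $\Xi_{ab}=0$. The blocks of $\Xi$ are covariances of the variables $\varphi(\xi_a)-D_a\xi_a$, so $\Xi\succeq0$. Define

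$$F_l(K)=(I+\mathbf V^lD\mathbf W^l)\,K\,(I+\mathbf V^lD\mathbf W^l)^T+\mathbf V^l\,\Xi\,\mathbf V^{lT}.\tag{5}$$

This replaces each activation by a linear function plus noise that is independent between units. Set $\bar K_0=K_0$ and $\bar K_l=F_l(\bar K_{l-1})$. The *mean field loss* $\bar{\mathcal L}$ is half the trace of the lower right block of $\bar K_L$. It is nonnegative and vanishes at $Z_*$, so $\nabla\bar{\mathcal L}(Z_*)=0$.

The recursion uses sums, products, diagonals of blocks, and scalar functions applied to diagonals. These scalar functions are smooth on the closed cone of covariance matrices, because differentiating a Gaussian expectation in the covariance amounts to differentiating the integrand twice. Reverse differentiation expresses $\nabla\bar{\mathcal L}$ through operations of the same kind. Each is smooth in operator norm with bounds independent of $n$. Hence $\nabla\bar{\mathcal L}$ and its first two derivatives in $(Z,Z_*,V,\mu,\sigma)$ are bounded on bounded sets, uniformly in $n$.

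On $\mathcal M$, the mean field loss is explicit in two cases.

**The case $\mu=0$.** By induction on $l$, student and teacher both have input covariance $\Sigma_l$ at layer $l$, so $Q_{aa}=1$ and $D=0$. Their whitened cross-covariance and the correlations of their units are

$$\Theta_l=\Sigma_l^{-1/2}\Big(I+\sigma^2\sum_{k<l}V^k\,\mathrm{diag}\big(\kappa(\rho^k_j)\big)V^{kT}\Big)\Sigma_l^{-1/2},\qquad \rho^l_j=z^l_j\cdot\Theta_lz^l_{*j},\tag{6}$$

and $\bar{\mathcal L}=\sum_{l,j}|v^l_j|^2\{\kappa(1)-\kappa(\rho^l_j)\}$. Let $-b^l_j$ be the total derivative of this sum with respect to $\kappa(\rho^l_j)$. The chain rule gives

$$b^l_j=|v^l_j|^2+\sigma^2\sum_{m>l}v^{lT}_j\Sigma_m^{-1/2}Z^{mT}\mathrm{diag}\big(b^m_i\kappa'(\rho^m_i)\big)Z^m_*\Sigma_m^{-1/2}v^l_j .\tag{7}$$

The update (2), with $\nabla\bar{\mathcal L}$ as the gradient, becomes

$$z^l_j\leftarrow\mathrm{Nor}\big(z^l_j+\eta\,b^l_j\kappa'(\rho^l_j)(\Theta_lz^l_{*j}-\rho^l_jz^l_j)\big).\tag{8}$$

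**The case $\sigma=0$.** Now $\Sigma_l=I$ and $D=\mu I$. Regard $V$ as an $n\times Ln$ matrix and let $j$ run over all units. Then

$$\bar{\mathcal L}=\frac{\mu^2}2\|V(Z-Z_*)\|_F^2+\sum_j|v_j|^2\{\kappa(1)-\kappa(z_j\cdot z_{*j})\}.\tag{9}$$

## 5 Dynamics of mean field learning

Put $T(Z)=\mathrm{Nor}(Z-\eta\Pi_Z\nabla\bar{\mathcal L}(Z))$ and $\bar Z_t=T^t(0)$. The teacher is a fixed point, and the derivative of $T$ there is

$$\mathcal A=\Pi_{Z_*}\big(I-\eta\nabla^2\bar{\mathcal L}(Z_*)\big).$$

Its range is tangent to $\mathcal M$, so to bound its powers it suffices to consider tangent vectors. In this section constants depend only on $L,\psi,R$, except that those describing convergence also depend on $\eta$.

The first step is governed by the matrices

$$Y^l=V^{lT}\sum_{k=1}^LV^kG^k\,\Sigma_k^{-1/2}\Sigma_l^{-1/2}.$$

By self-averaging, all rows of $Y^l$ have length $r_l+o(1)$, where $r_l^2=\sum_k\tau(S_kS_l)\tau(\Sigma_k^{-1}\Sigma_l^{-1})\ge c$.

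**First-step Lemma.** *Under (3) with $c_0$ small, the rows of $\nabla\bar{\mathcal L}(0)$ have length at least $c\,\mu\varphi'(0)$ w.h.p., and*

$$\bar Z_1=\mathrm{Nor}(Y)+O(|\mu|\sigma)+o(1).$$

*Proof.* To first order at $Z=0$, the student's slopes equal $\varphi'(0)$ and the entries of $\Xi$ involving the student vanish. The student's output in (5) is then $x+\sigma\varphi'(0)\sum_lV^lW^lx$. Let $D^k_*$ be the teacher's slopes, and set $A_0=I$ and $A_k=(I+\sigma V^kD^k_*W^k_*)A_{k-1}$. We obtain

$$\nabla_{Z^l}\bar{\mathcal L}(0)=-\varphi'(0)\,V^{lT}\sum_kV^kD^k_*W^k_*A_{k-1}\,\Sigma_l^{-1/2}.$$

We claim that the teacher's variances $Q_{aa}$ are $1+O(\mu^2\sigma^2)+o(1)$. This implies $D^k_*=\mu I+O(\mu^2\sigma^2)+o(1)$ and $\Xi_{aa}=\kappa(1)+O(\mu^2\sigma^2)+o(1)$. If the claim holds below layer $k$, then (5) gives the teacher's input covariance at layer $k$ as

$$\Sigma_k+\mu\sigma\sum_{i<k}\big(V^iG^i\Sigma_i^{1/2}+\Sigma_i^{1/2}G^{iT}V^{iT}\big)+O(\mu^2\sigma^2)+o(1).$$

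By part (c) of the Self-averaging Lemma, the middle term contributes $o(1)$ to each variance in layer $k$. This proves the claim. Therefore $\nabla\bar{\mathcal L}(0)=-\mu\varphi'(0)\{Y+O(|\mu|\sigma)+o(1)\}$, and the lemma follows. ∎

**Convergence Lemma.** *Let $\eta$ be sufficiently small. Suppose $|\mu|\le R$, $0\le\sigma\le R$ and $\mu\sigma=0$. There are $C$ and $q<1$ such that $\|T^t(\mathrm{Nor}\,Y)-Z_*\|\le Cq^t$ w.h.p. for each fixed $t$. Moreover, w.h.p. $\|\mathcal A^t\|\le Cq^t$ for all $t$.*

*Proof for $\mu=0$.* Fix $V$. On matrices that are linear in $G$, use the inner product $\langle A,B\rangle=\mathrm E_G\,\tau(AB^T)$ and its norm $|\cdot|$. Define a comparison trajectory by $\tilde Z^l_1=Y^l/r_l$ and

$$\tilde Z^l_{t+1}=\frac{(1-h^l\rho^l)\tilde Z^l_t+h^lG^l\Theta_l}{\big|(1-h^l\rho^l)\tilde Z^l_t+h^lG^l\Theta_l\big|}.\tag{10}$$

Here $\Theta_l$ is given by (6) with one scalar $\rho^k$ per layer, and

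$$P^l=\mathrm E_G\big[G^{lT}\tilde Z^l_t\big],\qquad \rho^l=\langle\tilde Z^l_t,G^l\Theta_l\rangle=\tau(P^l\Theta_l),\qquad h^l=\eta b^l\kappa'(\rho^l),$$

$$b^l=\tau(S_l)+\sigma^2\sum_{m>l}b^m\kappa'(\rho^m)\,\tau\big(V^{lT}\Sigma_m^{-1/2}P^m\Sigma_m^{-1/2}V^l\big).$$

The denominator in (10) is at least one, since the increment is orthogonal to $\tilde Z^l_t$.

We claim that $\tilde Z^l_t$ is always a nonnegative combination of $Y^l$ and matrices $G^l\Theta$ with $\Sigma_l^{-1}\preceq\Theta\preceq I$. Assume this at time $t$, and let $p$ be the sum of the coefficients. Since $\mathrm E_G[G^{lT}Y^l]=\tau(S_l)\Sigma_l^{-1}$ and $\mathrm E_G[G^{lT}G^l\Theta]=\Theta$, we have $cpI\preceq P^l\preceq2pI$. Also $\tau(P^l)=\langle\tilde Z^l_t,G^l\rangle\le1$ and $1=|\tilde Z^l_t|\le Cp$. Hence

$$cI\preceq P^l\preceq CI,$$

with constants independent of $t$ and $\eta$. Going up the layers from $\Theta_1=I$, we get $\Sigma_l^{-1}\preceq\Theta_l\preceq I$ and $c\le\rho^l\le1$. Going down the layers, we get $1/2\le b^l\le C$, because every trace in $b^l$ is nonnegative. Thus $c\eta\le h^l\rho^l\le C\eta<1$, and (10) preserves the claim.

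Next write (10) as $\tilde Z_{t+1}=\theta_t\tilde Z_t+\theta'_tG^l\Theta_l$, where $0\le\theta_t\le1-c\eta$ and $0\le\theta_t'\le C$. Then $\tilde Z_t=m_tG^l+E_t$, where $m_1=0$ and

$$m_{t+1}=\theta_tm_t+\theta'_t,\qquad E_{t+1}=\theta_tE_t+\theta'_tG^l(\Theta_l-I).$$

If $\|\Theta_l-I\|$ decays geometrically, so do $\|E_t\|$ and $|E_t|$. As $m_t\ge0$ and $|\tilde Z_t|=1$, we have $|m_t-1|\le|E_t|$. So $\|\tilde Z^l_t-G^l\|$ and $1-\rho^l$ decay geometrically. Since $\Theta_1=I$ and $\|\Theta_{l+1}-I\|\le C\sum_{k\le l}(1-\rho^k)$, induction gives this for every layer.

For fixed $t$, we have $T^{t-1}(\mathrm{Nor}\,Y)=\tilde Z_t+o(1)$, by induction on $t$. Indeed, substitute $\tilde Z_t$ and $G$ in (6)–(8). Part (c) of the Self-averaging Lemma replaces each quadratic form in $G$ by its mean. What still depends on $j$ is a bounded combination of finitely many forms $v^{lT}_jBv^l_j$, where $B$ is a product of matrices $S_k$ and $\Sigma_k^{-1/2}$. Part (b) replaces these by their averages over $j$, which yields (10).

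Finally, on $\mathcal M$ we have $1-\rho^l_j=O(\|Z-Z_*\|^2)$ and $\Theta_l-I=O(\|Z-Z_*\|^2)$. By (8), $\mathcal A$ multiplies row $(l,j)$ of a tangent vector by $1-\eta b^l_j\kappa'(1)$. At $Z_*$ all terms of (7) are nonnegative, so $1/2\le b^l_j\le C$. Hence $\mathcal A$ contracts tangent vectors. ∎

*Proof for $\sigma=0$.* Let $\Gamma=V^TV$, so that $Y=\Gamma G$. For a function $f(\gamma)$, let $\langle f\rangle$ be its average over the eigenvalues of $\Gamma$, and let $|f|_2=\langle f^2\rangle^{1/2}$. The eigenvalues lie in $[0,9L]$, their mean is at least $1/2$, and at least half of them are zero.

Define polynomials by $\beta_1=\gamma/|\gamma|_2$ and $\beta_{t+1}=(\beta_t+\eta f)/|\beta_t+\eta f|_2$, where, for $\beta=\beta_t$,

$$\rho=\langle\beta\rangle,\qquad g=\mu^2\gamma(1-\beta)+\kappa'(\rho),\qquad\lambda=\langle g\beta\rangle,\qquad f=g-\lambda\beta .$$

All columns of $V$ are exchangeable, so $(\Gamma^k)_{jj}=\langle\gamma^k\rangle+o(1)$ uniformly in $j$. As in the previous case, (9) and self-averaging give $T^{t-1}(\mathrm{Nor}\,Y)=\beta_t(\Gamma)G+o(1)$ for fixed $t$. The recursion for $\beta$ is gradient descent on the sphere $|\beta|_2=1$ for

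$$e(\beta)=\tfrac12\mu^2\langle\gamma(1-\beta)^2\rangle+\kappa(1)-\kappa(\rho).$$

Since $|\lambda|\le C$, it preserves $\beta\ge0$ on the spectrum when $\eta$ is small. If $\rho\le1/(72L)$, then

$$\langle f\rangle=\mu^2\langle\gamma(1-\beta)(1-\rho\beta)\rangle+\kappa'(\rho)(1-\rho^2)\ge\tfrac14\{\mu^2+\kappa'(\rho)\}\ge c|f|_2,$$

so $\rho$ does not decrease in that step. No step changes $\rho$ by more than $C\eta$. Thus $\rho\ge c$ at all times.

We next show that $|1-\beta|_2\le C|f|_2$, for which we may assume that $|f|_2$ is small. We have $f(0)=\kappa'(\rho)-\lambda\beta(0)$, with $|f(0)|\le\sqrt2|f|_2$ and $0\le\beta(0)\le\sqrt2$. Hence $\lambda\ge c$. Now

$$1-\beta=\frac{f-\{\kappa'(\rho)-\lambda\}}{\mu^2\gamma+\lambda}.$$

Multiply by $1+\beta$ and average. The left side becomes zero, so $|\kappa'(\rho)-\lambda|\le C|f|_2$, and the desired bound follows.

Because $1-\rho=|1-\beta|_2^2/2$, the energy $e$ is comparable to $|1-\beta|_2^2$. For small $\eta$, a step lowers $e$ by at least $\eta|f|_2^2/2\ge c\eta e$. So $|1-\beta_t|_2$, $|f|_2$ and $|\lambda-\kappa'(1)|$ decay geometrically. Pointwise on the spectrum,

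$$|1-\beta_{t+1}|\le\{1-\eta(\mu^2\gamma+\lambda)\}\,|1-\beta_t|+Cq^t .$$

Therefore $\|\beta_t(\Gamma)-I\|$ decays geometrically too.

It remains to bound $\mathcal A^t$. Put $J=I-\eta\kappa'(1)\mathrm{Diag}(\Gamma)-\eta\mu^2\Gamma$, so that $\|J\|\le q_0<1$ for a constant $q_0$. For tangent $\Delta_0$, the iterates $\Delta_t=\mathcal A^t\Delta_0$ satisfy

$$\Delta_{t+1}=J\Delta_t-\mathrm{diag}(d_t)Z_*,$$

where the vector $d_t$ keeps $\Delta_{t+1}$ tangent. Let $H=Z_*Z_*^T$, let $\odot$ be the entrywise product, and let $a_t$ be the diagonal of $J^{t+1}\Delta_0Z_*^T$. Tangency says that $\sum_{s\le t}(J^{t-s}\odot H)d_s=a_t$. In generating functions,

$$\big[(I-\zeta J)^{-1}\odot H\big]\,d(\zeta)=a(\zeta).$$

For $|\zeta|\le q_0^{-1/2}$, split the bracket into its diagonal part $\Lambda$ and the remainder $M$. The entries of $\Lambda$ have real part at least $1/2$, since $\mathrm{Re}(1-w)^{-1}\ge1/2$ for $|w|<1$. The rows of $M$ have $\ell^1$ norm at most $C$ by Cauchy–Schwarz, and w.h.p. $\ell^2$ norm at most $C\log n/\sqrt n$.

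Let $M_k$ be the off-diagonal part of $J^k\odot H$, and recall that $J$ is independent of $H$. In $\mathrm E\,\mathrm{tr}M_k^4$, a cycle on four distinct indices has $H$-moment $n^{-3}$, and any other cycle has moment at most $3n^{-2}$. So

$$\mathrm E\,\mathrm{tr}M_k^4\le n^{-3}\|J^k\|_F^4+6Ln^{-1}\|J^k\|^4\le Cq_0^{4k}/n .$$

Summing over $k$ gives $\sup_\zeta\|M\|\le n^{-1/8}$ w.h.p. On $\ell^\infty$, the matrix $B=\Lambda^{-1}M$ is therefore bounded, and $B^2$ has norm at most $Cn^{-1/8}\log n$. Hence $(I+B)^{-1}=(I-B)(I-B^2)^{-1}$ is bounded on $\ell^\infty$ throughout the disc. Cauchy's estimate gives $|d_t|_\infty\le Cq_0^{t/2}\|\Delta_0\|$, and the recursion gives the same decay for $\|\Delta_t\|$. ∎

**Theorem 2.** *One can choose $\eta$ and $c_0$ so that the following holds under (3), for some $C$ and $q<1$. For each fixed $t$, the point $\bar Z_t$ is regular and $\|\bar Z_t-Z_*\|\le Cq^t$ w.h.p. Moreover, w.h.p. $\|\mathcal A^t\|\le Cq^t$ for all $t$.*

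*Proof.* The map $T$ respects the symmetries, its ingredients are Lipschitz, and the row lengths it divides by are bounded below. This gives regularity.

Fix $\eta$ as in the Convergence Lemma. Replace the smaller of $|\mu|$ and $\sigma$ by zero, and call the resulting maps $T_0$ and $\mathcal A_0$. This moves the parameters by at most $\sqrt{c_0}$. Choose a constant $k$ with $\|\mathcal A_0^k\|\le1/4$. By the smoothness shown in Section 4, $\|\mathcal A^k\|\le1/3$ when $c_0$ is small. There is then a radius $r$, independent of $c_0$, within which $T^k$ halves the distance to $Z_*$.

Choose a constant $t_0$ with $\|T_0^{t_0}(\mathrm{Nor}\,Y)-Z_*\|\le r/2$, where $Y$ is taken at the modified parameters. The First-step Lemma and Lipschitz continuity put $\bar Z_{t_0+1}$ within $C\sqrt{c_0}+o(1)$ of that point. For small $c_0$, it lies within $r$ of $Z_*$. ∎

## 6 Error of the mean field approximation

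A *diagram* is a finite connected multigraph with all degrees even and an $n\times n$ matrix $A_e$ on each oriented edge. Its value is the sum, over all labellings of the vertices by $1,\dots,n$, of the product of the corresponding matrix entries. Deleting one edge gives an *open diagram*. Its value is the matrix indexed by the labels of the two ends of that edge, and is diagonal if the ends coincide.

Each vertex of degree at least four will be assigned a layer, so that a labelling assigns it a unit. A diagram is *thick* if it has two vertices $s,s'$ joined by three edge-disjoint paths, and its sum is restricted to labellings that give $s$ and $s'$ different units.

Part (i) below is a case of the bound of Mingo and Speicher (2012). Part (ii) is an operator norm version of the principle, familiar from traffic probability (Male, 2020), that only cactus-shaped diagrams matter.

**Diagram Lemma.** *(i) For any edge $e_0$, the value of a diagram is at most $\|A_{e_0}\|_1\prod_{e\ne e_0}\|A_e\|$ in modulus. Equivalently, an open diagram has norm at most the product of the norms of its edges.*

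*(ii) In a thick diagram, let $e_0,e_1$ be distinct edges and let all other edges have bounded norms. Consider the open subdiagrams that avoid $e_0,e_1$ and end at two vertices having degree at least four in the whole diagram. If their entries between different units are at most $\chi$ in modulus, then the value is at most $C\chi\|A_{e_0}\|_1\|A_{e_1}\|$ in modulus.*

*Proof.* Call two vertices equivalent if no cut with fewer than three edges separates them. Every cut has even size. Let $\mathcal C$ be an equivalence class.

Each component of the complement of $\mathcal C$ is attached to $\mathcal C$ by exactly two edges. Otherwise take three attaching edges. Their branch point in a spanning tree of the component has three edge-disjoint paths to $\mathcal C$, and so belongs to $\mathcal C$, which is impossible. Replace each component and its two attaching edges by one edge, carrying the corresponding matrix. The reduced graph on $\mathcal C$ is 4-edge-connected, because each of its cuts extends to a cut of the same size in the original graph.

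By the theorem of Nash-Williams (1961) and Tutte (1961), a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ parts is crossed by at least $2(r-1)$ edges. In the reduced graph at least $2r$ edges cross when $r\ge2$. So such trees $\mathcal T_1,\mathcal T_2$ exist even after any two edges are removed.

Suppose that one removed edge carries a matrix $ab^T$, with end labels $i,i'$. Let $|A_e|$ denote the modulus of the entry selected by a labelling. Cauchy–Schwarz gives

$$\sum|a_ib_{i'}|\prod_{\mathcal T_1\cup\mathcal T_2}|A_e|\le\Big(\sum a_i^2\prod_{\mathcal T_1}|A_e|^2\Big)^{1/2}\Big(\sum b_{i'}^2\prod_{\mathcal T_2}|A_e|^2\Big)^{1/2}\le|a||b|\prod_{\mathcal T_1\cup\mathcal T_2}\|A_e\|.\tag{11}$$

The last step sums each tree from its leaves toward the weighted vertex. Entries on the remaining edges are bounded by the norms of their matrices. The singular value decomposition extends (11) from $ab^T$ to any matrix, with its nuclear norm in place of $|a||b|$.

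For (i), use induction on the number of vertices and let $\mathcal C$ contain an end of $e_0$. The components are open diagrams with fewer vertices, so (11) gives the claim.

For (ii), let $\mathcal C$ be the class of $s$ and $s'$. By (i) and duality, the reduced edge containing $e_0$ has nuclear norm at most $\|A_{e_0}\|_1$ times the norms of its other edges. Among four edge-disjoint paths from $s$ to $s'$ in the reduced graph, one avoids the edges containing $e_0$ and $e_1$. In each admissible labelling, some edge $f$ of this path joins different units, so its entry is at most $\chi$. Apply (11) with $f$ and the edge containing $e_0$ removed, and sum over $f$. ∎

**Theorem 3.** *Let $Z$ be regular.*

*(a) Under (P), w.h.p.,*

$$\|\nabla\mathcal L(Z)-\nabla\bar{\mathcal L}(Z)\|+\|\nabla^2\mathcal L(Z)-\nabla^2\bar{\mathcal L}(Z)\|\le C\log n/\sqrt n .$$

*Also, $\nabla\mathcal L$ and its first two derivatives are bounded on bounded sets, uniformly in $n$.*

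*(b) Under (S), w.h.p., every row of $\nabla\mathcal L(Z)-\nabla\bar{\mathcal L}(Z)$ has length at most $n^{-1/9}$.*

*Proof.* Part (b) is proved in Appendix II. For (a), work with the $n\times n$ blocks of (4) and (5). Expanding $\varphi$ in monomials writes a coordinate of $X^l$ as a sum over trees whose leaves are coordinates of $x$. Wick's formula joins the leaves in pairs. Thus the blocks of $K_l$ are linear combinations of open diagrams, whose number and coefficients do not depend on $n$. The edges carry $W^k$, $W^k_*$, $V^k$ or $I$. A vertex is either a coordinate of some $X^k$, of degree two, or a unit, of even degree because $\varphi$ is odd. By (5), the same description applies to $\bar K_l$.

We claim that $K_l-F_l(K_{l-1})$ is a combination of open diagrams that are thick when closed. Write $U=U^l$ and $X=X^{l-1}$, and expand $\mathrm E\varphi(U_a)X_c$ and $\mathrm E\varphi(U_a)\varphi(U_b)$ in joint cumulants. Odd cumulants vanish. The terms containing only covariances sum to the Gaussian values

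$$(D\mathbf W^lK_{l-1})_{ac}\qquad\text{and}\qquad\sum_{p\text{ odd}}\frac{Q_{ab}^p}{p!}\,\mathrm E\varphi^{(p)}(\xi_a)\,\mathrm E\varphi^{(p)}(\xi_b).$$

The first value, the term $p=1$, and the terms $p\ge3$ within one unit are exactly what (5) retains. The terms $p\ge3$ between different units are thick, since each factor $Q_{ab}$ contains a path from $a$ to $b$.

Every other term contains a cumulant of order at least four, with at least three arguments equal to $U_a$ or $U_b$. Each such argument is a sum of trees hanging from $a$ or $b$ by one edge. The cumulant keeps only the Wick pairings that connect its trees to each other. Three hanging edges therefore have a branch point $m$, joined to $\{a,b\}$ by three edge-disjoint paths. As $m$ has degree above two, it is a unit of an earlier layer. Two of the paths end at the same vertex, say $a$. The third ends at $a$ or continues from $b$ to $a$ through the closing edge. Since $m$ and $a$ lie in different layers, the diagram is thick. This proves the claim.

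Substituting a thick open diagram for an edge of another diagram preserves thickness, because the rest of that diagram supplies a path in place of the closing edge. Telescoping $F_l(K_{l-1})-F_l(\bar K_{l-1})$ and using induction, we find that $\mathcal L-\bar{\mathcal L}$ is a finite combination of thick diagrams. This identity holds for all weights.

The operator norm of a gradient is the largest derivative in a rank-one direction of norm one. Such a derivative places a matrix of nuclear norm at most one on an edge $e_0$. A further derivative in a direction $\Delta$ places a matrix of norm at most $\|\Delta\|$ on another edge $e_1$. Part (i) of the Diagram Lemma now gives the uniform bounds on $\nabla\mathcal L$ and its derivatives.

At a regular point, the subdiagrams in part (ii) are Lipschitz in $\omega$, by part (i). Their two ends have odd degree within the subdiagram, and all their other vertices have even degree. So an entry between different units changes sign when the sign of one of the two is reversed. The Self-averaging Lemma gives $\chi=O(\log n/\sqrt n)$, and part (ii) completes the proof. ∎

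## 7 Convergence of natural gradient learning

The last ingredient is proved in Appendix I.

**Sampling Lemma.** *Assume (P) or (S), and $N\ge n^{1+\delta}$. Uniformly over $Z,Z_*,V$ of norm $n^{o(1)}$:*

*(a) $\|\nabla\mathcal L\|\le n^{o(1)}$. The gradient is $n^{o(1)}$-Lipschitz in $(Z,Z_*,V)$ in operator norm, and in $Z$ in Frobenius norm.*

*(b) For each fixed $p$, the batch gradient satisfies*

$$\big(\mathrm E\|\hat\nabla-\nabla\mathcal L\|^p\big)^{1/p}\le n^{o(1)}\sqrt{n/N}\,\big(\|Z-Z_*\|+\varsigma\big).$$

*Proof of Theorem 1(a).* For fixed $t$, we have $Z_t=\bar Z_t+o(1)$, by induction. Indeed, $\hat\nabla_t-\nabla\mathcal L(Z_t)=o(1)$ by the Sampling Lemma. Theorem 3(a) gives $\nabla\mathcal L(Z_t)-\nabla\mathcal L(\bar Z_t)=o(1)$ and $\nabla\mathcal L(\bar Z_t)-\nabla\bar{\mathcal L}(\bar Z_t)=o(1)$. The normalization is stable, at the first step because of the First-step Lemma. By Theorem 2, the algorithm therefore enters any fixed ball around $Z_*$ after a constant number of steps, w.h.p.

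Take $q$ from Theorem 2 and choose $q<q_1<q_2<1$. The norm $\|\Delta\|'=\sum_{k\ge0}q_1^{-k}\|\mathcal A^k\Delta\|$ is equivalent to $\|\Delta\|$, uniformly in $n$, and $\|\mathcal A\Delta\|'\le q_1\|\Delta\|'$. Consider the update (2) with the exact gradient $\nabla\mathcal L$. It fixes $Z_*$. By Theorem 3(a), its derivative there is $\mathcal A+o(1)$ and its second derivative is bounded nearby. So in a ball of constant radius it shrinks $\|Z-Z_*\|'$ by the factor $q_2$.

Apply the Sampling Lemma conditionally at each step, with Markov's inequality and a union bound over $t\le n$. W.h.p., whenever $Z_t$ is in this ball,

$$\|Z_{t+1}-Z_*\|'\le(q_2+o(1))\|Z_t-Z_*\|'+\varsigma\,n^{o(1)}\sqrt{n/N}.$$

The iterates thus remain in the ball, and summing the recursion proves (a). ∎

*Proof of Theorem 1(b).* For a constant $c>0$ and each fixed $t$, we claim that w.h.p.

$$\|Z_t\|\le n^{o(1)},\qquad\|Z_t-\bar Z_t\|_F\le n^{1/2-c+o(1)}.$$

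Given this at time $t$, the Sampling Lemma and Theorem 3(b) give $\|\hat\nabla_t\|\le n^{o(1)}$ and $\|\hat\nabla_t-\nabla\bar{\mathcal L}(\bar Z_t)\|_F\le n^{1/2-c+o(1)}$, with $c=\min(\delta/2,1/9)$. The update acts on each row separately. It is $n^{o(1)}$-Lipschitz as long as the lengths it divides by are bounded below. For $t\ge1$ they are at least one. For $t=0$, every row of $\hat\nabla_0$ is within $o(1)$ of the same row of $\nabla\bar{\mathcal L}(0)$, so the First-step Lemma applies. This proves the claim, and Theorem 2 gives the bound on the weights.

Under (S), each $x^l$ is an odd Lipschitz function of $x$, so the Gaussian Poincaré inequality bounds its covariance. Telescoping (1) shows that the outputs of two networks $Z,Z'$ differ in $L^2$ by at most $\|Z-Z'\|_F$ times a fixed polynomial in $\|Z\|$ and $\|Z'\|$. Applying this to $(Z_t,\bar Z_t)$ and to $(\bar Z_t,Z_*)$ gives the bound on the loss. ∎

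## 8 Conclusions

We have shown that the unit-wise natural gradient, with normalized weights, learns a random deep residual network from zero weights, at the cost of back-propagation and with a nearly linear number of examples. The weights lose their independence after one step, but they remain symmetric Lipschitz functions of Gaussian matrices, up to a vanishing error. This is enough for the mean field description to persist. When the mean slope vanishes, the unit-wise metric keeps the overlap with the teacher positive definite. Every layer then receives a signal of the correct sign, and convergence passes from each layer to the next.

We have not treated activations and strengths with $|\mu|\sigma$ large, or activations such as ReLU that are neither odd nor smooth. Exact recovery at a fixed width is proved only under (P), and the constants depend on the depth.

## Appendix I: Sampling error

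Call a random vector *admissible* if it is built from $(x,\varepsilon)$ by a bounded number of operations of two kinds. The first is a linear map of norm $n^{o(1)}$. The second applies coordinatewise, to earlier vectors, a fixed smooth function that is jointly odd and has polynomially bounded derivatives.

If $F$ is admissible, then $|F|_\infty$, the norm $\|\nabla F\|$ of its Jacobian, and $a\cdot F$ for any fixed unit vector $a$ have $L^p$ norms $n^{o(1)}$ for every $p$. This follows by induction on the operations. The chain rule bounds $\|\nabla F\|$. Since $F$ is odd, the Gaussian Poincaré inequality $\|f-\mathrm Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ bounds $a\cdot F$. Taking the maximum over coordinates costs $n^{1/p}$, with $p$ arbitrarily large. In particular, $\|\mathrm EFF'^T\|\le n^{o(1)}$ for admissible $F,F'$.

The gradient of one example with respect to $Z^l$ is $M=e^l(\Sigma_l^{-1/2}x^{l-1})^T$, where $e^l$ is the back-propagated error. Both factors are admissible, because $(u,g)\mapsto\varphi'(u)g$ is odd. So are their derivatives with respect to the weights in directions of norm one. This gives the operator norm statements in (a). The Hessian is self-adjoint for the Frobenius inner product, and its eigenvalues are bounded by any induced norm. This gives the Frobenius statement.

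The noiseless part of $e^l$ vanishes at $Z_*$. Integrating its derivative along the segment from $Z_*$ to $Z$ shows that the bounds on $|e^l|_\infty$ and $a\cdot e^l$ carry the factor $s=\|Z-Z_*\|+\varsigma$. Hence $\|\mathrm EMM^T\|$ and $\|\mathrm EM^TM\|$ are at most $n^{1+o(1)}s^2$, and $\|M\|$ has $L^p$ norms at most $n^{1+o(1)}s$.

For independent centered $n\times n$ matrices $M_i$, $p\ge2$ and $r=p+\log n$, the matrix Rosenthal inequality (Chen, Gittens & Tropp, 2012) gives

$$\Big(\mathrm E\big\|\textstyle\sum M_i\big\|^p\Big)^{1/p}\le C\sqrt r\,\Big(\big\|\sum\mathrm EM_iM_i^T\big\|+\big\|\sum\mathrm EM_i^TM_i\big\|\Big)^{1/2}+Cr\big(\mathrm E\max_i\|M_i\|^p\big)^{1/p}.$$

The sampling error is therefore at most $n^{o(1)}s(\sqrt{n/N}+nN^{1/p-1})$. For large $p$ the first term dominates, which proves (b). ∎

## Appendix II: Smooth activation functions

We prove Theorem 3(b) by a second order Poincaré argument in the manner of Chatterjee (2009). Let $Z$ be regular. Under (S), all Jacobians with respect to $x$ are bounded by constants. Write $O_\prec(a)$ for a quantity whose $L^p$ norms over the input are at most $n^{o(1)}a$ for every $p$, w.h.p. in $\omega$. Let $x_s=sx+\sqrt{1-s^2}\,x'$, where $x'$ is an independent copy of $x$.

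**Interactions between units.** Call a *chain* a matrix indexed by neurons on both sides that is a bounded-length product of weight matrices, their transposes, and diagonal matrices $\varphi'(U^k)$ evaluated at $x$ or $x_s$. The responses $\partial U_a/\partial\varphi(U_m)$ and the overlaps $\nabla U_a(x)\cdot\nabla U_m(x_s)$ are sums of chain entries. We claim that entries of a chain $M$ between different units are $O_\prec(n^{-1/2})$, uniformly in $s\in[0,1]$.

By Appendix I, $\mathrm EM$ is $n^{o(1)}$-Lipschitz in $\omega$. Its entries between different units are odd under a sign reversal, so the Self-averaging Lemma bounds them. A grid of polynomial size gives uniformity in $s$. For the fluctuation, differentiate one diagonal factor, which splits $M$ into shorter chains $M'$ and $M''$. The resulting contribution to $\nabla M_{ab}$ has length at most

$$C\Big(\sum_m(M'_{am})^2(M''_{mb})^2\Big)^{1/2}.$$

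The unit of each $m$ differs from that of $a$ or from that of $b$. So this is $O_\prec(n^{-1/2})$, by induction on the number of diagonal factors. The Poincaré inequality proves the claim.

**Approximation of the loss.** Fix a coordinate $a$ of $U=U^l$. Let $f$ be a linear combination, with coefficients of bounded $\ell^2$ norm, of the coordinates of $x$ and the activations of other units in layers up to $l$. The Gaussian covariance identity gives

$$\mathrm E\,\varphi(U_a)f=\int_0^1\mathrm E\big[\varphi'(U_a)\,\theta_s\big]ds,\qquad\theta_s=\nabla U_a(x)\cdot\nabla f(x_s).$$

For $h=U_a$ or $h=f$, the Hessian is

$$\nabla^2h=\sum_m\frac{\partial h}{\partial\varphi(U_m)}\,\varphi''(U_m)\,\nabla U_m\nabla U_m^T .$$

The bound on responses gives $\|\nabla^2U_a\|=O_\prec(n^{-1/2})$. The bound on overlaps gives $|\nabla^2f(x_s)\nabla U_a(x)|=O_\prec(n^{-1/2})$. By the Poincaré inequality, $\theta_s-\mathrm E\theta_s=O_\prec(n^{-1/2})$. Hence, uniformly in $f$,

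$$\mathrm E\,\varphi(U_a)f=\mathrm E\varphi'(U_a)\;\mathrm E\,U_af+O_\prec(n^{-1/2}).\tag{12}$$

For $a,b$ in the same unit, both Hessians are small. So $\theta_{ab}=\int_0^1\nabla U_a(x)\cdot\nabla U_b(x_s)\,ds$ equals $Q_{ab}+O_\prec(n^{-1/2})$, where $Q=\mathrm EUU^T$. For a function $h$ of these two coordinates, interpolation with an independent $\xi\sim N(0,Q)$ gives

$$\mathrm Eh(U)-\mathrm Eh(\xi)=\frac12\int_0^1\sum_{a,b}\mathrm E\big[\partial_{ab}h(\sqrt r\,U+\sqrt{1-r}\,\xi)(\theta_{ab}-Q_{ab})\big]dr .$$

Thus $\mathrm E\varphi'(U_a)$ and $\mathrm E\varphi(U_a)\varphi(U_b)$ have their Gaussian values up to $O_\prec(n^{-1/2})$.

Taking the supremum over $f$ in (12) bounds the length of each row of the error. First, $\mathrm E\varphi(U)(X^{l-1})^T$ equals $D\mathbf W^lK_{l-1}$ up to $n^{o(1)}$ in Frobenius norm. Consequently $\mathrm EU\varphi(U)^T$ equals $QD$ to the same accuracy. Using (12) between different units and the Gaussian values within a unit, $\mathrm E\varphi(U)\varphi(U)^T$ equals $DQD+\Xi$ to the same accuracy. So $\|K_l-F_l(K_{l-1})\|_F\le n^{o(1)}$. The map $F_l$ is Lipschitz in Frobenius norm on covariances of bounded operator norm. At every regular point we therefore have, w.h.p.,

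$$|\mathcal L-\bar{\mathcal L}|\le n^{1/2+o(1)}.\tag{13}$$

**Approximation of the gradient.** Let $E=\nabla\mathcal L(Z)-\nabla\bar{\mathcal L}(Z)$. It respects the symmetries. By the Sampling Lemma and Section 4, its norm and its Lipschitz constant in $\omega$ are $n^{o(1)}$. Hence $Z+n^{-1/4}E$ is also regular. The Hessians of both losses are bounded by $n^{o(1)}$ for the Frobenius norm, by self-adjointness. Taylor's formula and (13) at the two points give

$$n^{-1/4}\|E\|_F^2\le n^{1/2+o(1)}+n^{-1/2+o(1)}\|E\|_F^2,$$

so $\|E\|_F^2\le n^{3/4+o(1)}$. Part (b) of the Self-averaging Lemma, applied to the diagonal of $EE^T$ within each layer, shows that every row has squared length at most $n^{-1/4+o(1)}$. ∎
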